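# Exact learning-rate conditions for periodic agent-state based Q-learning in POMDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Periodic agent-state based Q-learning (PASQL) learns a periodic policy for a POMDP from a non-Markov summary of the history. Sinha, Geist and Mahajan state that it converges to the solution of a periodic dynamic program for all history-dependent Robbins–Monro learning rates. We show that this hypothesis allows too much dependence on the recent past and asks for too much decay, and we find the exact requirement on both counts. Suppose the rate at time $t$ is chosen $d_t$ steps in advance, and the rates sorted by size are $b_1\ge b_2\ge\cdots$, with $\sum_n b_n=\infty$. Then the stated limit is reached for all such rates and all ergodic models if and only if $d_t\to\infty$ and $\sum_n b_n/n<\infty$. For slowly varying rates, we prove convergence with no delay and with no irreducibility or aperiodicity assumption. The behavior policy may change during learning, which covers Boltzmann exploration at high temperature. Finally, we determine all the limits that unrestricted history-dependent rates can produce.

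## 1 Introduction

Reinforcement learning algorithms for partially observable Markov decision processes (POMDPs) usually act on an *agent state*, such as a window of recent observations. An agent state need not be Markov, so time-varying policies can do better than stationary ones. Sinha, Geist and Mahajan [SGM24] exploit this with PASQL, which keeps one Q-table for each phase of a clock with period $L$.

**Convergence of PASQL.** The main theorem of [SGM24, Thm. 1] has two hypotheses.

- The behavior policy $\mu$ is fixed and periodic. It induces a cyclic limiting distribution that charges every combination of phase, agent state and action. We call this the *ergodicity assumption*.
- The learning rates are functions of the agent states and actions seen so far. For each table entry, $\sum_t\alpha_t=\infty$ and $\sum_t\alpha_t^2<\infty$.

The conclusion is that the iterates converge almost surely to the Q-function $Q_\mu$ of a periodic MDP, obtained by averaging out the hidden state.

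**Limitation of the Robbins–Monro conditions.** In an MDP, the history says nothing further about the next sample once the current state and action are known. In a POMDP it does, so a history-dependent rate can favor some hidden states over others.

**Example 1.** Let $L=1$, with states and actions in $\{0,1\}$ and a constant agent state. The state starts at $0$ and flips whenever action $1$ is taken. The rewards are $r(s,0)=0.6$ and $r(s,1)=s$, and actions are drawn uniformly. Fix $c\in[0,1]$. The $n$-th update of action $0$ uses the rate $1/n$. The $n$-th update of action $1$ uses $1/n$ for odd $n$ and $(1+c)/n$ for even $n$.

The state–action chain is irreducible and aperiodic, and both hypotheses hold for every $c$. For the discount factor $\gamma=0.9$, the limits are as follows (see Sec. 3).

| | $Q_\mu$ | limit, $c=0$ | limit, $c=1/4$ | limit, $c=1$ |
|---|---|---|---|---|
| action 0 | 6 | 6 | 6 | 6.6 |
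| action 1 | 5.9 | 5.9 | 5.956 | 6.667 |

Thus ***the learning rates can change the limit and its greedy policy***, and [SGM24, Thm. 1] does not hold as stated. The gap lies in the stochastic approximation result of [SGM24, App. D], which lets the rates be correlated with the Markov noise.

**The main idea.** Two questions should be kept apart: whether the rates are small enough to average out martingale noise, and whether they weight the hidden states without bias. For the first, we slice the rates into level sets and apply a maximal inequality on each level. This gives a logarithmic condition, far weaker than square summability. For the second, it is enough that the rates vary slowly or are chosen with a growing delay.

This paper makes three contributions.

1. We prove convergence for adaptive rates under the logarithmic condition (Theorem 1). The result allows adaptive behavior policies and, for slowly varying rates, dispenses with irreducibility and aperiodicity.
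2. We prove that the logarithmic condition and the growing delay are both necessary (Theorem 2). The logarithmic condition is necessary even for a fully observed two-state chain.
3. We characterize the possible limits when the rates may depend on the whole observed history (Theorem 3). This identifies the models in which all such rates lead to $Q_\mu$.

## 2 PASQL with adaptive learning rates

### 2.1 Model for POMDPs

The sets $\mathsf S,\mathsf Y,\mathsf A,\mathsf Z$ of states, observations, actions and agent states are finite. The filtration $\mathcal F_t$ contains everything determined before $A_t$ is drawn, including $S_t$, $Y_t$ and $Z_t$. The initial law is arbitrary, and

$$
\mathbb P(S_{t+1}=s',Y_{t+1}=y\mid\mathcal F_t,A_t)=P(s',y\mid S_t,A_t),\qquad Z_{t+1}=\phi(Z_t,Y_{t+1},A_t).
$$

We write $P(y\mid s,a)$ for the marginal. The reward is $R_t=r(S_t,A_t)\in[0,R_{\max}]$, and $\gamma\in[0,1)$.

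Let $[t]=t\bmod L$ and $\mathsf L=\{0,\dots,L-1\}$. A *table* is a real function $Q$ on $\mathsf I=\mathsf L\times\mathsf Z\times\mathsf A$. Norms are supremum norms, and inequalities between tables are entrywise. The entry visited at time $t$ is $I_t=([t],Z_t,A_t)$. For $i=(\ell,z,a)$, define

$$
\begin{aligned}
\delta_t(Q)&=R_t+\gamma\max_{a'}Q([t+1],Z_{t+1},a')-Q(I_t),\\
h_Q(i,s)&=r(s,a)+\gamma\sum_yP(y\mid s,a)\max_{a'}Q([\ell+1],\phi(z,y,a),a').
\end{aligned}
$$

Then $\mathbb E[\delta_t(Q)\mid\mathcal F_t,A_t]=h_Q(I_t,S_t)-Q(I_t)$.

### 2.2 The PASQL algorithm

Starting from a fixed table $Q_1$, the algorithm computes

$$
Q_{t+1}(i)=Q_t(i)+\alpha_t(i)\,\delta_t(Q_t),\qquad \alpha_t(i)=\beta_t(i)\mathbf 1\{I_t=i\}. \tag{PASQL}
$$

The *nominal rate* $\beta_t(i)\in[0,1]$ is the rate that will be applied if $i=(\ell,z,a)$ is visited at time $t$. It is $\mathcal F_t$-measurable, and it is zero unless $[t]=\ell$. Each update is a convex combination, so $\|Q_t\|\le\max\{\|Q_1\|,R_{\max}/(1-\gamma)\}$.

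A periodic policy is a tuple $\mu=(\mu^0,\dots,\mu^{L-1})$ of kernels from $\mathsf Z$ to $\mathsf A$. At time $t$ the agent holds an $\mathcal F_t$-measurable periodic policy $\mu_t$, and $A_t$ has conditional law $\mu_t^{[t]}(\cdot\mid Z_t)$ given $\mathcal F_t$. The setting of [SGM24] is $\mu_t\equiv\mu$.

### 2.3 Establishing convergence

Call a sequence $w_t\in[0,1]$ **log-summable** if $w_t\to0$ and

$$
\sum_{n\ge1}\frac{w_n^*}{n}<\infty,
$$

where $w_n^*$ is its $n$-th largest term. By Hölder's inequality, this holds whenever $\sum_tw_t^p<\infty$ for some $p<\infty$. It also holds for $w_t=(\log(t+2))^{-q}$ with $q>1$.

Apart from the measurability requirement in (D) below, our assumptions are properties of a sample path.

**Assumption 1.** For each $i$, the sequence $\beta_t(i)$ is log-summable and $\sum_t\beta_t(i)=\infty$.

**Assumption 2.** The probabilities $\mu_t^\ell(a\mid z)$ are bounded away from zero, $\|\mu_{t+1}-\mu_t\|\to0$, and $([t],Z_t)$ takes every value in $\mathsf L\times\mathsf Z$ infinitely often.

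Let $K_\mu$ be the transition matrix of $X_t=([t],S_t,Z_t)$ under a fixed periodic policy $\mu$. All strictly positive policies give the same transition graph.

**Lemma 1.** On almost every path satisfying Assumption 2, the set $\mathsf C$ of points that $X_t$ visits infinitely often is a closed communicating class of this graph.

The period of $\mathsf C$ is a multiple of $L$. We say that there is **no hidden period** if it equals $L$.

**Assumption 3.** For each $i$, at least one of the following holds.

- **(S) Slow variation.** $|\beta_{t+L}(i)-\beta_t(i)|\le\epsilon_t\beta_t(i)+\epsilon_t'$ for some nonnegative, possibly random, sequences with $\epsilon_t\to0$ and $\sum_t\epsilon'_t<\infty$.
- **(D) Delay.** There is no hidden period, and $\beta_t(i)$ is $\mathcal F_{t-d_t}$-measurable for deterministic integers $0\le d_t<t$ with $d_t\to\infty$.

For a strictly positive $\mu$, take the stationary distribution of $K_\mu$ on $\mathsf C$, and let $\zeta_\mu^\ell(s,z)$ be its conditional distribution given the phase $\ell$. Under Assumption 2, $\zeta^\ell_\mu(z)>0$ for all $(\ell,z)$. Define

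$$
(T_\mu Q)(i)=\sum_s\zeta_\mu^\ell(s\mid z)\,h_Q(i,s),\qquad i=(\ell,z,a).
$$

This is a $\gamma$-contraction, and $Q_\mu$ denotes its fixed point. Both depend on $\mathsf C$, which may be random.

The ergodicity assumption implies Assumption 2, with a deterministic $\mathsf C$ and no hidden period. (As in [SGM24, App. B], a limiting distribution does not depend on the initial state.) In that case $Q_\mu$ is the limit named in [SGM24].

**Theorem 1.** On almost every path satisfying Assumptions 1–3, every table $Q$ satisfies

$$
\limsup_{t\to\infty}\|Q_t-Q\|\le\frac1{1-\gamma}\limsup_{t\to\infty}\|T_{\mu_t}Q-Q\|. \tag{1}
$$

In particular, $Q_t\to Q_\mu$ if $\mu_t\equiv\mu$, or more generally if $\mu_t$ converges to a possibly random $\mu$.

Lemma 1 and Theorem 1 are proved in App. C. We note some cases that the theorem covers.

- Condition (S) holds for all rates that are nonincreasing within their phase, however they depend on the data. It also holds if $\beta_{t+L}(i)/\beta_t(i)\to1$ within the phase. The chain may then have several recurrent classes and any period.
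- For fixed $\mu$, the rate at the $n$-th visit may be any nonincreasing $b_n\in(0,1]$ with $\sum b_n=\infty$ and $\sum b_n/n<\infty$. Indeed, visits have positive frequency by the ergodic theorem on $\mathsf C$. So the $k$-th nonzero nominal rate is eventually at most $b_{\lceil ck\rceil}$ for some $c>0$, and Assumption 1 follows.
- Condition (D) imposes no regularity on the rates, and the delay may grow arbitrarily slowly. Deterministic rates meet its measurability requirement automatically.

On-policy learning is left open in [SGM24, Sec. 5]. Inequality (1) gives the following partial answer, proved in App. D.

**Corollary 1.** The following hold on almost every path that satisfies Assumptions 1 and 3 and visits every $(\ell,z)$ infinitely often.

(a) Let $\mu_t=\pi(Q_t)$, where $\pi(Q)^\ell(a\mid z)\propto e^{\lambda Q(\ell,z,a)}$, $\lambda\ge0$ and $\lambda L|\mathsf S||\mathsf Z|R_{\max}\le(1-\gamma)^2$. Then $Q_t$ converges to the unique solution of $Q=T_{\pi(Q)}Q$.

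(b) Let $\mu_t$ be $\epsilon$-greedy for $Q_t$, with $\epsilon>0$. If the greedy actions change only finitely often, then $Q_t\to Q_\mu$, where $\mu$ is the final policy.

### 2.4 Necessity of the conditions

Fix $L\ge1$ and $\gamma\in(0,1)$. Let $b_n\in(0,1]$ be nonincreasing with $\sum_nb_n=\infty$, and let $0\le d_t<t$ be integers with $t-d_t\to\infty$. A **$(b,d)$-rule** is a choice of nominal rates such that, for each $i$:

- $\beta_t(i)$ is a function of $(Z_{1:t-d_t},A_{1:t-d_t-1})$;
- almost surely, the nonzero terms of $(\beta_t(i))_{t\ge1}$ are a permutation of $(b_n)_{n\ge1}$.

**Theorem 2.** The following are equivalent.

(a) For every finite POMDP, agent state and fixed policy $\mu$ satisfying the ergodicity assumption, every $(b,d)$-rule gives $Q_t\to Q_\mu$ almost surely.

(b) $d_t\to\infty$ and $\sum_nb_n/n<\infty$.

If (b) fails, there are such a model and a $(b,d)$-rule with $\mathbb P(Q_t\to Q_\mu)=0$. If $\sum_nb_n/n=\infty$, the model can be taken fully observed, with two states and one action.

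The proof is in App. E. We make two comments.

- The hypothesis of [SGM24] corresponds to $d_t=0$ and $\sum_nb_n^2<\infty$. No bounded delay repairs it, and neither does any faster decay of $b_n$ compatible with $\sum_n b_n=\infty$.
- Log-summability is the weakest sufficient condition in Theorem 1 that depends only on the sizes of the rates and not on their order.

### 2.5 Characterizing the limits for unrestricted rates

We now drop Assumptions 1–3. Actions may be chosen by any rule under which every $i\in\mathsf I$ is almost surely visited infinitely often.

Let $\mathcal H_t=\sigma(Z_{1:t},A_{1:t},R_{1:t-1})$. Call the rates **admissible** if each $\alpha_t(i)$ is $\mathcal H_t$-measurable and, almost surely, each sequence $\alpha(i)$ is log-summable with infinite sum. This includes all $[0,1]$-valued rates allowed in [SGM24].

Let $\nu_t=\mathbb P(S_t=\cdot\mid\mathcal H_t)$, and let $\mathsf B(i)$ be the set of accumulation points of $\nu_t$ along the visits to $i$. Define

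$$
(T^-Q)(i)=\min_{\nu\in\mathsf B(i)}\sum_s\nu(s)h_Q(i,s),\qquad (T^+Q)(i)=\max_{\nu\in\mathsf B(i)}\sum_s\nu(s)h_Q(i,s).
$$

These possibly random maps are monotone $\gamma$-contractions. Let $Q^-$ and $Q^+$ be their fixed points, and put

$$
\mathsf Q=\{Q:\ T^-Q\le Q\le T^+Q\}.
$$

The set $\mathsf Q$ contains $Q^-$ and $Q^+$. By monotonicity, each $Q\in\mathsf Q$ satisfies $0\le Q^-\le Q\le Q^+\le R_{\max}/(1-\gamma)$.

**Theorem 3.**

(a) For all admissible rates, almost surely $Q^-\le\liminf_tQ_t\le\limsup_tQ_t\le Q^+$. If $Q_t$ converges, its limit is in $\mathsf Q$.

(b) Suppose the actions do not depend on the rates or the iterates. For every $\mathcal H_\infty$-measurable $\bar Q\in\mathsf Q$, there are admissible, square-summable rates for which $Q_t\to\bar Q$ almost surely.

(c) Under the ergodicity assumption, $Q_t\to Q_\mu$ almost surely for all admissible rates if and only if $Q^-=Q^+$ almost surely.

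The proof is in App. F. The theorem has the following consequences.

- Part (a) is what remains of [SGM24, Thm. 1] under its own hypotheses. By (b), its bounds cannot be improved for admissible rates.
- If $Z_t=S_t$, then $T^-=T^+$ is the Bellman operator. So ordinary Q-learning converges for adaptive log-summable rates under any behavior that visits every entry infinitely often.

## 3 Illustrative examples

**The limit in Example 1.** Put $\rho=(1+c)/(2+c)$ and $v=\max\{0.6,\rho\}/(1-\gamma)$. Let $\bar Q(0)=0.6+\gamma v$ and $\bar Q(1)=\rho+\gamma v$. Then $\delta_t(\bar Q)$ equals $0$ when $A_t=0$ and $S_t-\rho$ when $A_t=1$.

At the $n$-th use of action $1$, the state is $0$ for odd $n$ and $1$ for even $n$. Hence $\alpha_t\delta_t(\bar Q)=(-1)^n\rho/n$ at that time. These terms form a convergent series, so $Q_t\to\bar Q$ by Lemma 2 in App. A. The table $Q_\mu$ is given by the same formulas with $\rho=1/2$.

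Since $c>0$ can be arbitrarily small, the requirement $\epsilon_t\to0$ in (S) cannot be relaxed to a small constant bound. The state here is a function of past actions, so $\mathsf B(i)$ consists of the two point masses. Therefore $\mathsf Q$ consists of the tables $\bar Q$ with $\rho\in[0,1]$, and each of them is the limit for some Robbins–Monro rates.

**A hidden period.** Take $L=1$, $\gamma=0$, one action, a constant agent state, and $R_t=S_t=t\bmod2$. By Theorem 1, all rates satisfying Assumption 1 and (S) give the limit $1/2$. The deterministic rates $\beta_t=\mathbf 1\{t\text{ odd}\}/t$ give the limit $1$. So hidden periods must be excluded in (D).

## 4 Related work

**Q-learning with agent states.** The averaged limit goes back to [SJJ94]. Convergence with rates equal to reciprocal visit counts is proved in [KY23] for finite windows and in [SASM23] for general agent states. It is extended in [KY24] to environments in which suitable time averages converge, which need not be finite or aperiodic. Kara and Yüksel [KY23] already warn that the Robbins–Monro conditions alone need not give a useful limit, and they choose averaging rates for this reason. Prescribed step sizes are treated in [CSBD24, EVM26].

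The regularized version of PASQL in [SGM25] uses the learning-rate hypothesis of [SGM24]. Example 1 with $\gamma=0$ applies to it as well.

**Limits that do not depend on the rates.** Majeed and Hutter [MH18] characterize convergence of Q-learning to the optimal values of a non-Markov process by the requirement that these values depend only on the agent state. Our condition $Q^-=Q^+$ is an asymptotic analogue of theirs. Theorem 3 also describes what happens when it fails.

**Step sizes in stochastic approximation.** The classical Q-learning theorems [JJS94, Tsi94] allow adaptive rates but require square summability. For deterministic rates and bounded martingale noise, it suffices that $\sum_te^{-c/\alpha_t}<\infty$ for all $c>0$ [Ben99, Prop. 4.4]. Lauand and Meyn [LM24] treat the rates $t^{-q}$, $0<q<1$, with Markov noise. The recent work [NNNM26] treats nonincreasing $p$-summable rates for martingale noise with $p$ moments. We know of no earlier exact size condition for adaptive rates with bounded noise.

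**Tools used in the proofs.** Our negligible sequences are a form of the Kushner–Clark noise condition [KC78, WCK96], and Lemma 2 combines it with the contraction argument of [Tsi94]. Summation by parts for Markov noise is standard [BMP90]. History-dependent weights of small variation are studied for POMDP values in [VZ20]. The condition $\|\mu_{t+1}-\mu_t\|\to0$ is the diminishing adaptation condition of [RR07].

**On-policy learning.** Fixed points for continuous exploration rules exist by [PP02]. Convergence for policies with a small Lipschitz constant is known for linear SARSA [MMR08] and for misspecified contextual bandits [GX25]. Corollary 1(a) follows the same principle. Its threshold involves no mixing time because we use an entrywise perturbation bound of the type in [OCi93].

## 5 Discussion

**Deterministic vs. adaptive rates.** A sequence with $b_n=1/(\log n\log\log n)$ for large $n$ satisfies the condition of [Ben99] in every deterministic order. However, $\sum_nb_n/n=\infty$, so by Theorem 2 some adaptive ordering of the same numbers destroys convergence to $Q_\mu$. The classical condition therefore does not extend to adaptive rates.

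**Choice of the learning rates.** Under the ergodicity assumption, a rule that reacts to recent observations or errors can be made safe by applying its output with a growing delay, provided the resulting rates satisfy Assumption 1. This requires no knowledge of the mixing time.

**Scope of the results.** Theorem 2 concerns classes of rules, and an individual rule may converge without satisfying (S) or (D). We do not show that the greedy actions stabilize under $\epsilon$-greedy exploration, and Corollary 1(a) is limited to high temperatures. The sub-optimality bound in [SGM24, Thm. 2] is a statement about $Q_\mu$, so our counterexamples do not affect it.

## Appendix A. Negligible sequences

Everything in this appendix is deterministic. Given weights $w_t\ge0$, call a real sequence $u$ **$w$-negligible** if for every $\eta>0$ there is an $m_0$ such that

$$
\Big|\sum_{t=m}^nu_t\Big|\le\eta\Big(1+\sum_{t=m}^nw_t\Big)\qquad\text{for all }n\ge m\ge m_0. \tag{2}
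$$

For vectors, the definition applies entrywise. The following properties come directly from (2).

- **(N1)** The $w$-negligible sequences form a vector space. It contains $u$ if $\sum_tu_t$ converges. It also contains $u$ if $|u_t|\le\epsilon_tw_t+\epsilon_t'$ with $\epsilon_t\to0$ and $\sum_t|\epsilon_t'|<\infty$. Increasing the weights enlarges the space.
- **(N2)** Suppose that for each $c>0$ there is a $w$-negligible $u'$ with $|u_t-u_t'|\le cw_t$ for large $t$. Then $u$ is $w$-negligible.
- **(N3)** Let $w_t'\ge0$ and $p_t\ge p>0$, and suppose $w_t'-p_tw_t$ is $w$-negligible. Taking $\eta=p/2$ gives $\sum_m^nw_t\le1+(2/p)\sum_m^nw_t'$ for large $m$. Hence every $w$-negligible sequence is $w'$-negligible, and $\sum w_t=\infty$ implies $\sum w_t'=\infty$.

**Lemma 2.** Fix a path of (PASQL) and a table $Q$.

(a) Suppose that, for each $i$, $\sum_t\alpha_t(i)=\infty$ and $\alpha_t(i)\delta_t(Q)$ is eventually bounded above by an $\alpha(i)$-negligible sequence. Then $\limsup_tQ_t\le Q$. With "below" in place of "above", $\liminf_tQ_t\ge Q$.

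(b) If $Q_t\to Q$, then $\alpha_t(i)\delta_t(Q)$ is $\alpha(i)$-negligible for each $i$.

*Proof.* (a) Let $\Delta_t=Q_t-Q$ and $D=\max\{0,\max_i\limsup_t\Delta_t(i)\}$, which is finite. Fix $i$ and $\eta>0$, write $\alpha_t=\alpha_t(i)$, and let $u$ be the negligible upper bound. Choose $m$ so large that, from time $m$ on, the upper bound and (2) hold and $\Delta_t\le D+\eta$.

For $t\ge m$, the numbers $x_t=\Delta_t(i)-\gamma(D+\eta)$ satisfy $x_{t+1}\le(1-\alpha_t)x_t+u_t$. With $\Pi_t=\prod_{k=t}^n(1-\alpha_k)$ and $\Pi_{n+1}=1$, this gives

$$
x_{n+1}\le\Pi_mx_m+\sum_{t=m}^n\Pi_{t+1}u_t.
$$

The numbers $\Pi_{t+1}\in[0,1]$ are nondecreasing in $t$. So for $y\in(0,1)$, the set $\{t:m\le t\le n,\ \Pi_{t+1}>y\}$ is an interval. Apply (2) on this interval and integrate over $y$ to get

$$
\sum_{t=m}^n\Pi_{t+1}u_t\le\eta\Big(1+\sum_{t=m}^n\Pi_{t+1}\alpha_t\Big)\le2\eta,
$$

where we used $\Pi_{t+1}\alpha_t=\Pi_{t+1}-\Pi_t$. Since $\sum_t\alpha_t=\infty$, we have $\Pi_m\to0$ as $n\to\infty$. As $i$ was arbitrary, $D\le\gamma(D+\eta)+2\eta$. Letting $\eta\to0$ gives $D=0$. The lower bound is proved in the same way with $-\Delta_t$.

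(b) We have $\alpha_t(i)\delta_t(Q)=Q_{t+1}(i)-Q_t(i)+\alpha_t(i)[\delta_t(Q)-\delta_t(Q_t)]$. The increments form a convergent series and the bracket tends to zero, so (N1) applies. ∎

## Appendix B. Martingale noise with adaptive weights

**Lemma 3.** Let $\mathcal G_t$ be a filtration, and let $w_t\in[0,1]$ be $\mathcal G_t$-measurable. Let $\xi_{t+1}\in[-1,1]$ be $\mathcal G_{t+1}$-measurable with $\mathbb E[\xi_{t+1}\mid\mathcal G_t]=0$. Then $w_t\xi_{t+1}$ is $w$-negligible on almost every path on which $w$ is log-summable.

*Proof.* Fix $\eta>0$. For $x\in(0,1)$, let $N(x)=\#\{t:w_t>x\}$. Let $\tau_k(x)$ be the $k$-th time at which $w_t>x$, with $\tau_k(x)=\infty$ if $k>N(x)$. This is a stopping time. Define

$$
D_k(x)=\sup_{n\ge0}\sum_{t=1}^n\mathbf 1\{t\ge\tau_k(x),\ w_t>x\}(\xi_{t+1}-\eta).
$$

The indicator is $\mathcal G_t$-measurable, and Hoeffding's lemma gives $\mathbb E[e^{2\eta(\xi_{t+1}-\eta)}\mid\mathcal G_t]\le1$. The exponential of $2\eta$ times the sum is therefore a nonnegative supermartingale starting at $1$. Ville's inequality gives $\mathbb P(2\eta D_k(x)>v)\le e^{-v}$ for $v\ge0$.

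Put $U(x)=\sup_{k\ge1}(2\eta D_k(x)-2\log k)^+$, which is jointly measurable in $x$ and the path. By a union bound, $\mathbb P(U(x)>v)\le\sum_kk^{-2}e^{-v}\le2e^{-v}$. Thus $\mathbb E\,U(x)\le2$ for every $x$, and Tonelli's theorem gives

$$
\int_0^1U(x)\,dx<\infty\quad\text{almost surely}. \tag{3}
$$

Now fix a path on which (3) holds and $w$ is log-summable. Since $N(x)\ge n$ if and only if $w_n^*>x$,

$$
\int_0^1\log(1+N(x))\,dx=\sum_{n\ge1}w_n^*\log\Big(1+\frac1n\Big)<\infty. \tag{4}
$$

For $m\le n$, consider $\sum_{t=m}^n\mathbf 1\{w_t>x\}(\xi_{t+1}-\eta)$. If some indicator is nonzero, the first such time is $\tau_k(x)$ for some $k\le N(x)$, and the sum is at most $D_k(x)$. Otherwise the sum is zero, as it always is for $x\ge\bar w_m:=\sup_{t\ge m}w_t$. Integrating over $x$ gives

$$
\sum_{t=m}^nw_t(\xi_{t+1}-\eta)\le\frac1{2\eta}\int_0^{\bar w_m}\big[U(x)+2\log(1+N(x))\big]\,dx.
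$$

The right side does not depend on $n$. It tends to zero as $m\to\infty$, by (3), (4) and $\bar w_m\to0$. Applying this to $\xi$ and $-\xi$, for all rational $\eta>0$, proves (2). ∎

## Appendix C. Theorem 1: Convergence with adaptive rates

*Proof of Lemma 1.* Let $x\in\mathsf C$, and let $x\to x'$ be an edge. By Assumption 2, $\sum_t\mathbf 1\{X_t=x\}K_{\mu_t}(x,x')=\infty$. Lévy's conditional Borel–Cantelli lemma gives $x'\in\mathsf C$, outside a null set. Hence $\mathsf C$ is closed. The path almost surely moves along edges, so any two points of $\mathsf C$ communicate. ∎

We turn to the theorem. Lemma 3 will be used countably many times. Discard the corresponding null sets and fix a path satisfying Assumptions 1–3.

Fix $i=(\ell,z,a)$, and write $\beta_t=\beta_t(i)$, $\alpha_t=\alpha_t(i)$ and $g_t=\mu_t^\ell(a\mid z)$. The notation $u_t\approx v_t$ means that $u-v$ is $\beta$-negligible. Let $\chi_t$ be the indicator row vector of $X_t$. We regard $\zeta_\mu^\ell$ as a row vector supported on $\mathsf C_\ell$, the set of points of $\mathsf C$ with phase $\ell$.

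### C.1 Step 1: Prediction over a fixed number of steps

The vectors $\xi_{t+1}=\chi_{t+1}-\chi_tK_{\mu_t}$ are martingale differences. For fixed $n\ge1$, telescoping and $\|\mu_{t+j}-\mu_t\|\to0$ give

$$
\chi_{t+n}-\chi_tK_{\mu_t}^n=\sum_{j=0}^{n-1}\xi_{t+j+1}K_{\mu_t}^{n-1-j}+o(1).
$$

The entries of the $j$-th summand lie in $[-1,1]$, are $\mathcal F_{t+j+1}$-measurable, and have mean zero given $\mathcal F_{t+j}$. Apply Lemma 3 with $\mathcal G_t=\mathcal F_{t+j}$, and then (N1). For any given $\mathcal F_t$-adapted log-summable weights $w_t$, we obtain that

$$
w_t\big(\chi_{t+n}-\chi_tK_{\mu_t}^n\big)\ \text{ is $w$-negligible}. \tag{5}
$$

### C.2 Step 2: Averaging the hidden state

We claim that

$$
\beta_tg_t\chi_t\approx\beta_tg_t\zeta^\ell_{\mu_t}. \tag{6}
$$

By Assumption 2, all the $\mu_t$ lie in a compact set $\mathsf M$ of strictly positive policies. For $\mu\in\mathsf M$, let $M_\mu$ be the restriction of $K_\mu^L$ to $\mathsf C_\ell$. This stochastic matrix is irreducible, because every path between points of $\mathsf C_\ell$ has length divisible by $L$. Its stationary distribution $\zeta_\mu^\ell$ is continuous in $\mu$. For each fixed $k$ and all large $t$ with $\beta_t>0$, both $X_t$ and $X_{t-kL}$ lie in $\mathsf C_\ell$.

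*Case (D).* Fix $k\ge1$. The weights $w_t=\beta_{t+kL}\,g_t$ are $\mathcal F_t$-measurable beyond a deterministic time, and we set the earlier ones to zero. They are log-summable because $w_n^*\le\beta_n^*$.

Apply (5) with $n=kL$ and shift time by $kL$. Replacing $g_{t-kL}$ and $\mu_{t-kL}$ by $g_t$ and $\mu_t$ costs $o(1)\beta_t$. Therefore

$$
\beta_tg_t\chi_t\approx\beta_tg_t\,\chi_{t-kL}K_{\mu_t}^{kL}.
$$

Since there is no hidden period, the matrices $M_\mu$ are aperiodic. They share one graph, so some fixed power has all its entries bounded away from zero uniformly on $\mathsf M$. By Doeblin's bound, $M_\mu^k\to\mathbf 1\zeta_\mu^\ell$ uniformly on $\mathsf M$. Letting $k\to\infty$ and using (N2) proves (6).

*Case (S).* For any bounded sequence $f_t$,

$$
\beta_tf_{t+L}-\beta_tf_t=(\beta_t-\beta_{t+L})f_{t+L}+(\beta_{t+L}f_{t+L}-\beta_tf_t)\approx0.
$$

The first term is negligible by (S), and the second forms a convergent series because $\beta_t\to0$. Iterating this relation, and then using (5) with $w_t=\beta_tg_t$, we get for each $j\ge1$

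$$
\beta_tg_t\chi_t\approx\beta_tg_{t+jL}\chi_{t+jL}\approx\beta_tg_t\chi_{t+jL}\approx\beta_tg_t\chi_tK_{\mu_t}^{jL}.
$$

Average over $j=1,\dots,k$. The fundamental matrix $F_\mu=(\mathrm{Id}-M_\mu+\mathbf 1\zeta_\mu^\ell)^{-1}$ exists by irreducibility, is continuous in $\mu$, and satisfies $(\mathrm{Id}-M_\mu)F_\mu=\mathrm{Id}-\mathbf 1\zeta_\mu^\ell$. Hence

$$
\frac1k\sum_{j=1}^kM_\mu^j-\mathbf 1\zeta_\mu^\ell=\frac1k\big(M_\mu-M_\mu^{k+1}\big)F_\mu\longrightarrow0
$$

uniformly on $\mathsf M$. Again (N2) proves (6).

### C.3 Step 3: Averaging the temporal difference

Let $E_t(s,y)=\mathbf 1\{I_t=i,\ S_t=s,\ Y_{t+1}=y\}$. Its conditional mean given $\mathcal F_t$ is $g_t\chi_t(\ell,s,z)P(y\mid s,a)$. By Lemma 3 and (6),

$$
\beta_tE_t(s,y)\approx\beta_tg_t\,\zeta_{\mu_t}^\ell(s,z)P(y\mid s,a).
$$

Both $\alpha_t$ and $\alpha_t\delta_t(Q)$ are linear combinations of the finitely many sequences $\beta_tE_t(s,y)$, with coefficients that do not depend on $t$. Put $p_t=g_t\zeta_{\mu_t}^\ell(z)$. Then, simultaneously for all tables $Q$,

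$$
\alpha_t\approx p_t\beta_t,\qquad\alpha_t\delta_t(Q)\approx p_t\beta_t\,(T_{\mu_t}Q-Q)(i). \tag{7}
$$

By compactness of $\mathsf M$, $\inf_tp_t>0$. So (N3) shows that $\sum_t\alpha_t=\infty$ and that every $\beta$-negligible sequence is $\alpha$-negligible.

### C.4 Step 4: Conclusion

Fix $Q$, and let $c$ be any number larger than the right side of (1). For large $t$,

$$
T_{\mu_t}(Q+c)-(Q+c)=T_{\mu_t}Q-Q-(1-\gamma)c\le0.
$$

By (7), for each $i$ the sequence $\alpha_t(i)\delta_t(Q+c)$ is eventually bounded above by an $\alpha(i)$-negligible sequence. Lemma 2(a) gives $\limsup_tQ_t\le Q+c$. In the same way, $\liminf_tQ_t\ge Q-c$. This proves (1).

If $\mu_t\to\mu$, then $T_{\mu_t}Q_\mu\to Q_\mu$ by continuity, and (1) gives $Q_t\to Q_\mu$. ∎

## Appendix D. Corollary 1: On-policy learning

In part (b), $\mu_t$ is bounded below and eventually constant, so Theorem 1 applies directly.

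In part (a), the iterates are bounded and $\|Q_{t+1}-Q_t\|\to0$. Hence Assumption 2 holds. Let $H=R_{\max}/(1-\gamma)$ and $\kappa=(|\mathsf C|-1)\lambda H$, so that $\kappa<1-\gamma$. We claim that, for $Q\in[0,H]^{\mathsf I}$ and all tables $Q',Q''$,

$$
\|T_{\pi(Q')}Q-T_{\pi(Q'')}Q\|\le\kappa\|Q'-Q''\|. \tag{8}
$$

Let $\theta=2\lambda\|Q'-Q''\|$. Passing from $\pi(Q')$ to $\pi(Q'')$ multiplies each action probability by a factor in $[e^{-\theta},e^\theta]$. The same is then true of each transition probability.

The Markov chain tree theorem [AT89] states that the stationary probability of $x\in\mathsf C$ is proportional to the total weight of the spanning trees directed toward $x$. The weight of a tree is the product of the transition probabilities on its $|\mathsf C|-1$ edges. Consequently,

$$
\zeta^\ell_{\pi(Q'')}(s\mid z)\propto\zeta^\ell_{\pi(Q')}(s\mid z)\,e^{f(s)}\quad\text{with}\quad|f|\le(|\mathsf C|-1)\theta.
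$$

Interpolate between these distributions by replacing $f$ with $uf$, $u\in[0,1]$. The derivative in $u$ of the mean of $h_Q(i,\cdot)$ is its covariance with $f$. Since $h_Q\in[0,H]$, this has absolute value at most $(H/2)(|\mathsf C|-1)\theta$, which proves (8).

By (8), the map $Q\mapsto T_{\pi(Q)}Q$ is a $(\gamma+\kappa)$-contraction of $[0,H]^{\mathsf I}$. Every fixed point satisfies $Q=Q_{\pi(Q)}$ and so lies in this cube. Thus there is exactly one fixed point, $Q^\circ$.

Let $D=\limsup_t\|Q_t-Q^\circ\|<\infty$. Applying (1) and (8) with $Q=Q^\circ$ gives $D\le\kappa D/(1-\gamma)$, so $D=0$. ∎

## Appendix E. Theorem 2: Necessity of the conditions

Theorem 1, under (D), shows that (b) implies (a).

For the converse, let $(B_t)_{t\in\mathbb Z}$ be independent fair bits. For $d\ge0$, let $\mathcal M_d$ be the model with one action and

$$
S_t=(B_{t-d},\dots,B_t),\qquad Z_t=Y_t=B_t,\qquad R_t=B_{t-d}.
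$$

It forgets its initial state in $d+1$ steps and satisfies the ergodicity assumption. We omit the action from the notation.

We will design the rates for one entry $i=(\ell,1)$. Every other entry receives the nominal rate $b_k$ at the $k$-th time of its phase. By Lemma 2(b), it suffices to show that $\alpha_t(i)\delta_t(Q_\mu)$ is almost surely not $\alpha(i)$-negligible.

### E.1 Case 1: The delay does not tend to infinity

There are $d\ge1$ and $\ell\in\mathsf L$ such that $\mathsf T=\{t>d:[t]=\ell,\ d_t\le d\}$ is infinite. In $\mathcal M_d$ we have $Q_\mu\equiv1/(2(1-\gamma))$, and so $\delta_t(Q_\mu)=B_{t-d}-1/2$.

Set $\beta_t(i)=b_k$ at the $k$-th time $t\in\mathsf T$ with $Z_{t-d}=1$, and $\beta_t(i)=0$ otherwise. There are almost surely infinitely many such times, so this is a $(b,d)$-rule.

Since $\mathbb E[\alpha_t(i)\mid\mathcal F_{t-1}]=\beta_t(i)/2$, the conditional Borel–Cantelli lemma for bounded nonnegative variables gives $\sum_t\alpha_t(i)=\infty$ almost surely. But $\alpha_t(i)\delta_t(Q_\mu)=\alpha_t(i)/2$ for every $t$. Hence (2) fails for $\eta<1/2$.

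### E.2 Case 2: The rates are not log-summable

Suppose $\sum_nb_n/n=\infty$. Use the fully observed model $\mathcal M_0$ and take $\ell=0$. In every phase $Q_\mu(\cdot,z)=z+\gamma/(2(1-\gamma))$, and so $\delta_t(Q_\mu)=\gamma(B_{t+1}-1/2)$.

**Trials.** Since $t-d_t\to\infty$, we can choose positive multiples $t_1<t_2<\cdots$ of $L$ with $t_{k+1}-d_{t_{k+1}}\ge t_k+2$. The rate $\beta_t(i)$ will be zero at all other times. Trial $k$ is *won* if $B_{t_k}=B_{t_k+1}=1$. Trials are won independently with probability $1/4$, and the rate at a trial is allowed to depend on all earlier outcomes.

**Levels and rounds.** Level $j\ge0$ consists of the $7\cdot8^j$ terms $b_n$ with $8^j\le n<8^{j+1}$. It contributes at most $7b_{8^j}$ to $\sum_nb_n/n$, so $\sum_jb_{8^j}=\infty$. We can therefore split the levels into consecutive finite groups $\{J,\dots,J'\}$, called rounds, each satisfying

$$
\sum_{j=J}^{J'}b_{8^{j+1}}\ge1. \tag{9}
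$$

**The rule.** The rounds are played in order. In the round $\{J,\dots,J'\}$, a pointer starts at level $J'$. Each trial uses as its rate the first unused term of the pointer's level. A win moves the pointer down one level, and a loss returns it to $J'$.

The round *succeeds* when a trial at level $J$ is won. It *fails* if, before that, the pointer asks for a term from an exhausted level. In either case, the remaining terms of the round are then used in order, one per trial, and the next round begins. Every $b_n$ is used exactly once, so this is a $(b,d)$-rule.

**Only finitely many rounds fail.** Run a round on the same outcomes with an unlimited supply at each level. From level $j$, the pointer succeeds without another loss with probability $4^{-(j-J+1)}$. The expected number of trials at level $j$ before success is therefore at most $4^{j-J+1}$.

The actual round can fail only if this number exceeds $7\cdot8^j$ for some $j$. By Markov's inequality, the probability of failure is at most

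$$
\sum_{j\ge J}\frac{4^{j-J+1}}{7\cdot8^j}=\frac87\,8^{-J}.
$$

Different rounds have different values of $J$. By the Borel–Cantelli lemma, almost surely all but finitely many rounds succeed.

**Failure of convergence.** In a successful round, consider the time interval spanned by its winning streak from level $J'$ to level $J$. Throughout this interval, $\alpha_t(i)=\beta_t(i)$ and $\alpha_t(i)\delta_t(Q_\mu)=\gamma\alpha_t(i)/2$. By (9), the rates in the interval sum to at least $1$. Summing over the interval gives

$$
\sum_t\alpha_t(i)\delta_t(Q_\mu)\ge\frac\gamma4\Big(1+\sum_t\alpha_t(i)\Big).
$$

Such intervals occur arbitrarily late, so (2) fails for $\eta<\gamma/4$. ∎

## Appendix F. Theorem 3: The set of possible limits

Define the predicted temporal difference

$$
e_t(Q)=\mathbb E[\delta_t(Q)\mid\mathcal H_t]=\sum_s\nu_t(s)h_Q(I_t,s)-Q(I_t).
$$

For a random table, $e_t$ means the expression on the right. By the definition of $\mathsf B(i)$, along the visits to $i$,

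$$
\liminf e_t(Q)=(T^-Q-Q)(i),\qquad\limsup e_t(Q)=(T^+Q-Q)(i). \tag{10}
$$

The pair $(R_t,Z_{t+1})$ is $\mathcal H_{t+1}$-measurable and takes finitely many values. For each value, apply Lemma 3 to its indicator minus its conditional probability given $\mathcal H_t$, with the weights $\alpha_t(i)$. Taking linear combinations shows that, for any admissible rates, almost surely

$$
\alpha_t(i)\big[\delta_t(Q)-e_t(Q)\big]\ \text{ is $\alpha(i)$-negligible for all $i$ and all $Q$}. \tag{11}
$$

### F.1 Part (a): Bounds on the iterates

By (10), $e_t(Q^+)\le o(1)$ and $e_t(Q^-)\ge-o(1)$. The two bounds now follow from (11) and Lemma 2(a).

If $Q_t\to Q$, then $\alpha_t(i)e_t(Q)$ is $\alpha(i)$-negligible by Lemma 2(b) and (11). Since $\sum_t\alpha_t(i)=\infty$, this rules out both $\limsup e_t(Q)<0$ and $\liminf e_t(Q)>0$ along the visits to $i$. By (10), $Q\in\mathsf Q$.

### F.2 Part (b): Attaining a prescribed limit

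Let $H=R_{\max}/(1-\gamma)$, so that $0\le\bar Q\le H$. By martingale convergence, $\hat Q_t=\mathbb E[\bar Q\mid\mathcal H_t]\to\bar Q$ almost surely. The variables $\hat e_t=e_t(\hat Q_t)$ are $\mathcal H_t$-measurable and satisfy $|\hat e_t|\le H$ and $\hat e_t-e_t(\bar Q)\to0$. Since $\bar Q\in\mathsf Q$, (10) gives

$$
\liminf\hat e_t\le0\le\limsup\hat e_t\quad\text{along the visits to each }i. \tag{12}
$$

Fix $i$, and put $\tau_0=0$ and $\sigma_0=0$. Let $\tau_n$ be the first visit to $i$ after $\tau_{n-1}$ at which

$$
\hat e_t\ge-2^{-n}\ \text{ if }\sigma_{n-1}\le0,\qquad\hat e_t\le2^{-n}\ \text{ if }\sigma_{n-1}>0,
$$

and set $\sigma_n=\sigma_{n-1}+\hat e_{\tau_n}$. The $\tau_n$ are stopping times for $\mathcal H_t$, and they are almost surely finite by (12). Moreover, $|\sigma_n|\le\max\{|\sigma_{n-1}|+2^{-n},H\}$, so $|\sigma_n|\le H+1$.

Set $\alpha_{\tau_n}(i)=1/n$, and $\alpha_t(i)=0$ at all other times. These rates are admissible and square-summable. The series $\sum_n\hat e_{\tau_n}/n$ converges by Dirichlet's test. By (N1), $\alpha_t(i)e_t(\bar Q)$ is therefore $\alpha(i)$-negligible. Making this choice for every $i$, and applying (11) and Lemma 2(a), gives $Q_t\to\bar Q$ almost surely.

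### F.3 Part (c): Uniqueness of the limit

By (10), the maps $T^\pm$ are $\mathcal H_\infty$-measurable, and hence so are $Q^\pm=\lim_k(T^\pm)^k0$. If all admissible rates lead to $Q_\mu$, then part (b) gives $Q^-=Q_\mu=Q^+$ almost surely.

Conversely, if $Q^-=Q^+$, then all admissible rates lead to this table by part (a). To identify it, take $\beta_t(\ell,z,a)=\mathbf 1\{[t]=\ell\}/t$. The resulting rates are admissible by App. C.3, and Theorem 1 shows that their limit is $Q_\mu$. ∎
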